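# Calibrating DeoPC With Fewer State Samples Than States: The Price of Unknown Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input–output data determine the state of a linear plant of order $n$ only up to a change of coordinates. Data-enabled output-feedback predictive control (DeoPC) removes this ambiguity with $n$ offline state samples. We ask how well the physical state can be regulated with $q<n$ samples. The criterion is the worst-case ratio, over all coordinate changes, of the achieved to the optimal quadratic cost of rejecting an input pulse, with noise-free data and inactive constraints.

For single-input plants with no samples and no input penalty, we find the best ratio exactly. It depends only on $n$, grows like $\frac12(3.2099\ldots)^{n-1}$, and is attained by half-band Butterworth pole placement. For single-input plants with any input penalty, $n-1$ samples at states fixed in advance leave a ratio of at least $\frac12(1.79)^{n-1}$. With $q$ adaptive randomized samples, the best expected ratio for these plants lies between $\frac1{16}e^{c_1n/q}$ and $e^{c_2n/q}$ for absolute constants $c_1,c_2>0$, and DeoPC achieves the upper bound. For multi-input plants that satisfy a rank condition, $n-1$ fixed samples give no finite ratio.

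## I. Introduction

Data-enabled predictive control [2] computes control inputs from recorded input–output trajectories. Li, Shi, and Shi [1] recently extended it to costs on the internal state. Their controller, DeoPC, acts on a state estimate that differs from the physical state by an unknown nonsingular matrix.

They offer two ways to handle this matrix. With $n$ independent state samples, it is identified [1, Algorithm 2]. With none, every state-feedback predictive controller still corresponds to some DeoPC weight [1, Corollary 2], but the designer cannot tell which. Neither result says what can be guaranteed for the physical state when calibration is absent or incomplete.

Three lines of research are close to this question.

- In data-driven estimation, outputs alone are known to be insufficient for learning to estimate the state [4], and low-rate state samples have been used to resolve the ambiguity [3]. A controller, however, may perform well without recovering the state.
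- Lower bounds for data-driven control [5], [6] quantify the effect of noisy data. Competitive ratios have been studied for unknown disturbances [7], [8] and unknown dynamics [9]. The loss considered here persists when the input–output behavior is known exactly.
- Multi-objective linear-quadratic control describes the Pareto front of a given list of costs [10], [11]. It does not determine how close one controller can be to the optimum of every cost, or what partial measurements of the cost are worth.

To our knowledge, the trade-off between the number of state samples and the physical cost has not been determined. We study it for noise-free data and the small-signal cost of an input pulse, with no prior restriction on the coordinates. The contributions are as follows.

1. For single-input plants without samples, we obtain the exact minimax cost ratio when the input is not penalized, and bounds within a constant factor otherwise (**Theorem 1**). DeoPC with certified weights comes arbitrarily close to any single-input controller (**Lemma 3**).
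2. For single-input plants, the ratio remains exponential in $n$ with $n-1$ fixed samples. It also remains exponential with $(1-\epsilon)n$ samples chosen by any deterministic adaptive rule (**Theorem 2**).
3. For single-input plants, a two-stage randomized calibration (**Algorithm 1**) reduces the expected ratio to $e^{O(n/q)}$. No design improves the order of this exponent (**Theorem 3**).
4. For $m\ge2$ inputs and under rank conditions on $[B\ AB]$, the ratio is infinite with $n-1$ fixed samples, and also with $n-m-1$ adaptive randomized samples (**Theorem 4**).

The proofs use several classical tools. Szegő's formula [12] turns the single-input problem into a ratio version of minimax prediction [13]. The convexity step in Lemma 4 is the description of the convex hull of stable polynomials by Fam and Meditch [14]. The constant $1.7916\ldots$ also occurs in Boyd's inequality for polynomial factors [15]. The program in Lemma 3 is of the entropy type used in [16]. Algorithm 1 borrows the idea of adaptive piecewise-constant approximation [17], and its lower bound follows Assouad's method [18].

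Section II formulates the problem, and Section III designs the weights and samples. Section IV proves the main results. Section V discusses implementation and examples, and Section VI concludes. Two technical lemmas are proved in the Appendix.

*Notation:* For a function $f$ of $z=e^{\mathrm i\theta}$, let $\langle f\rangle$ be its mean over the unit circle, and let $\operatorname{gm}(f)=\exp\langle\log f\rangle$. Its mean over a set $\mathcal C$ of angles is $\operatorname{av}_{\mathcal C}f$. For a matrix power series, $\|H\|_2^2=\langle\|H\|_F^2\rangle$ is the sum of its squared coefficients. The $i$th unit vector is $\mathbf e_i$, and $\operatorname{col}$ denotes vertical stacking. Catalan's constant is $G=0.9159\ldots$.

## II. Preliminaries and Problem Formulation

Consider the controllable and observable plant
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,$$
with physical state $x_k\in\mathbb R^n$, $n\ge2$, input $u_k\in\mathbb R^m$, and $\operatorname{rank}B=m$. The following assumption holds throughout.

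**Assumption 1.** All measurements are noise-free, and $n$ is known. The past window $T_{\rm ini}$ and the horizon $N$ are at least the lag of the plant. The offline input is persistently exciting of order $T_{\rm ini}+N+n$.

### A. Data-Enabled Output-Feedback Predictive Control

DeoPC computes an estimate $\hat x_k$ as a linear function of the last $T_{\rm ini}$ inputs and outputs.

**Lemma 1** ([1, Lemma 2, Theorem 1 and its proof]). There is a nonsingular $M$ with $x_k=M\hat x_k$ along every trajectory. The pair $(\hat A,\hat B)=(M^{-1}AM,M^{-1}B)$ is determined by the data. DeoPC with stage weights $Q,R_c$ and terminal weight $\lambda P$ produces the same inputs as state-feedback predictive control of $(\hat A,\hat B)$ with these weights and the same constraints.

The stability *certificate* of [1] asks for $P\succ0$, $H_s\succ0$, $\varepsilon_s>0$, and $K_c$ such that, with $F=\hat A+\hat BK_c$ and for all $\hat x,u$,
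$$
\begin{aligned}
&\lambda(F^{\mathsf T}PF-P)+Q+K_c^{\mathsf T}R_cK_c\prec0,\\
&\|\hat A\hat x+\hat Bu\|_{H_s}^2-\|\hat x\|_{H_s}^2+\varepsilon_s\|\hat x\|^2\le\tfrac12\big(\|\hat x\|_Q^2+\|u\|_{R_c}^2\big).
\end{aligned}\tag{1}
$$
Its remaining bounds involve constants that can be chosen afterwards. Near the origin the constraints are inactive, and DeoPC is a linear feedback of $\hat x$. We evaluate this linear law.

### B. Problem Formulation

Start the plant at rest, apply the pulse $u_0=\mathbf e_i$, and let the controller choose $u_1,u_2,\ldots$. Denote the resulting trajectory by $(x^i,u^i)$. The physical cost is
$$J=\sum_{i=1}^m\sum_{k\ge0}\big(\|x^i_k\|^2+\|u^i_k\|_R^2\big),$$
where $R\succeq0$ is known. For a linear feedback, $J$ is the usual squared $H_2$ norm for perturbations at the input. A known state weight $Q_x\succ0$ is covered by replacing $x$ with $Q_x^{1/2}x$.

Every nonsingular $M$ is consistent with the same input–output data. Let $J^*(M)$ be the infimum of $J$ when $M$ is known, and let $\rho=J/J^*(M)\ge1$.

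**Definition 1.** A *design with $q$ samples* selects $s_1,\ldots,s_q\in\mathbb R^n$, receives the physical states $Ms_1,\ldots,Ms_q$, and returns an arbitrary output-feedback controller.

- A *randomized* design may use earlier samples and random numbers independent of $M$.
- A *deterministic* design may use earlier samples but no random numbers.
- A *fixed* design is deterministic and selects all $s_i$ from the input–output data alone.

By controllability, a small multiple of any $s_i$ can be reached from rest and sampled. Sampling a given data record at prescribed instants, as in [1], is a fixed design.

For each of the three classes, the *price of unknown coordinates* is
$$\Gamma_q=\inf_{\text{designs}}\ \sup_{M\text{ nonsingular}}\mathbb E\,\rho .$$
The three prices satisfy $\Gamma_q^{\rm r}\le\Gamma_q^{\rm d}\le\Gamma_q^{\rm f}$, and all equal $1$ for $q\ge n$. For $q=0$ they coincide, because $J$ is convex in the inputs, and we write $\Gamma_0$.

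**Problem 1.** Determine $\Gamma_0$ and a controller that attains it.

**Problem 2.** Determine how the price decreases for $0<q<n$, and how the samples should be chosen.

## III. Calibration Design

We first express the cost through polynomials. For single-input plants, we then convert a frequency weight into DeoPC weights and select this frequency weight from samples.

### A. Polynomial Form of the Cost

Let $\nu_1\ge\cdots\ge\nu_m\ge1$ be the controllability indices. Let $\Psi(z)$ be block diagonal with blocks $\operatorname{col}(1,z,\ldots,z^{\nu_i-1})$. After a known change of the coordinates of $\hat x$, the controller form [19] gives
$$(I-z\hat A)\Psi(z)=\hat B\mathcal D(z)$$
for a polynomial matrix $\mathcal D$ with $\mathcal D(0)$ nonsingular. We use these coordinates from now on; DeoPC weights transform by congruence.

The generating functions of the $m$ pulse responses are $u=\mathcal DH$ and $\hat x=z\Psi H$. Here $H$ is any real $m\times m$ power series with $H(0)=H_0:=\mathcal D(0)^{-1}$. Hence
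$$J(M,H)=\|M\Psi H\|_2^2+\|R^{1/2}\mathcal DH\|_2^2. \tag{2}$$
The cost is finite exactly when $\|H\|_2<\infty$, and we call such an $H$ a *response*. A controller sees only inputs and outputs, so its response depends on $M$ only through the samples.

For $m=1$, we normalize $\mathcal D(0)=1$ and write $h$ for $H$. We identify $p\in\mathbb R^n$ with the polynomial $p(z)=p^{\mathsf T}\Psi(z)$. Note that $\deg\mathcal D\le n$, and that a state feedback with closed-loop matrix $F$ has $h=1/\det(I-zF)$. Define
$$\Phi_{Q,r}=\Psi^*Q\Psi+r|\mathcal D|^2,\qquad \Phi_M=\Phi_{M^{\mathsf T}M,R},\qquad f_p=\frac{|p|^2}{\operatorname{gm}(|p|^2)}.$$

By the Fejér–Riesz theorem [12], every nonzero, even, nonnegative trigonometric polynomial of degree at most $d$ can be written as
$$\Phi=\operatorname{gm}(\Phi)\,|a|^2,\qquad a(z)=\prod_{i=1}^d(1-\alpha_iz),\quad|\alpha_i|\le1, \tag{3}$$
with $a$ real. If $\Phi>0$, then all $|\alpha_i|<1$. With this factorization we associate
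$$\mathcal F(\zeta)=\sum_{i=1}^d\frac{1+\alpha_i\zeta}{1-\alpha_i\zeta},\qquad|\zeta|<1. \tag{4}$$
Each term has positive real part, and $\mathcal F(0)=d$.

Since $h(0)=1$, Jensen's inequalities [20] give $\operatorname{gm}(|h|^2)\ge1$ and
$$\langle f|h|^2\rangle\ge\operatorname{gm}(f)\qquad\text{for integrable } f\ge0. \tag{5}$$

**Lemma 2.** Let $m=1$.

1. $J(M,h)=\langle\Phi_M|h|^2\rangle$ and $J^*(M)=\operatorname{gm}(\Phi_M)$. The optimal response satisfies $|h|^2=\operatorname{gm}(\Phi_M)/\Phi_M$.
2. Let $M$ be nonsingular and $p\ne0$. Then $M_t=M+t\mathbf e_1p^{\mathsf T}$ is nonsingular for large $t$, and $\liminf_{t\to\infty}\Phi_{M_t}/\operatorname{gm}(\Phi_{M_t})\ge f_p$ pointwise.

*Proof.* The first statement is Szegő's formula. By (2) and (3), $J=\operatorname{gm}(\Phi_M)\|ah\|_2^2$, and $\|ah\|_2\ge1$ with equality exactly for $h=1/a$.

For the second statement, $\det M_t$ is affine in $t$ and nonzero at $t=0$. Moreover, $t^{-2}\Phi_{M_t}\to|p|^2$ uniformly. Thus $\limsup\operatorname{gm}(t^{-2}\Phi_{M_t})\le\operatorname{gm}(|p|^2+\delta)$ for every $\delta>0$. Let $\delta\downarrow0$. ∎

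### B. Weight Selection and Certificate

Let $w>0$ be a function on the circle such that $w$ and $\log w$ are integrable. For $\epsilon>0$, set $\eta=\epsilon/(2\langle w\Phi_{I,1}\rangle)$ and solve the convex program
$$\max_{Q\succeq0,\ r\ge0}\ \big\langle\log\Phi_{Q+\eta I,\,r+\eta}\big\rangle\qquad\text{s.t.}\quad\langle w\Phi_{Q,r}\rangle\le1. \tag{6}$$
The feasible set is compact, so a maximizer $(Q^\star,r^\star)$ exists. Give DeoPC the stage weights $(Q^\star+\eta I,\ r^\star+\eta)$. Let $P$ and $K_c$ be the corresponding Riccati solution and optimal gain.

**Lemma 3.** Let $m=1$. For every $\lambda>1$ sufficiently close to $1$, this DeoPC satisfies (1), and
$$J(M,h)\le(1+\epsilon)\frac{\langle w\Phi_M\rangle}{\operatorname{gm}(w)}\qquad\text{for all nonsingular }M. \tag{7}$$

*Proof.* Let $\Theta=\Phi_{Q^\star+\eta I,\,r^\star+\eta}$. For every feasible $(Q,r)$, first-order optimality gives
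$$\langle\Phi_{Q,r}/\Theta\rangle\le\langle\Phi_{Q^\star,r^\star}/\Theta\rangle\le1.$$
By homogeneity, $\langle\Phi_M/\Theta\rangle\le\langle w\Phi_M\rangle$ for all $M$. Also,
$$\operatorname{gm}(\Theta)\operatorname{gm}(w)\le\langle w\Theta\rangle\le1+\epsilon/2.$$

For $\lambda=1$, DeoPC applies $K_c$, so $|h|^2=\operatorname{gm}(\Theta)/\Theta$ by Lemma 2. This proves (7) with $\epsilon/2$ in place of $\epsilon$. The gain is continuous in $\lambda$, so $|h|^2$ changes by a factor that tends to $1$ uniformly as $\lambda\downarrow1$. Hence (7) holds for $\lambda$ near $1$.

With the chosen stage weights $Q,R_c$, the Riccati equation makes the first matrix in (1) equal to $-(\lambda-1)(Q+K_c^{\mathsf T}R_cK_c)\prec0$. Both weights are positive definite, so the second inequality holds for small $H_s$ and $\varepsilon_s$. ∎

**Remark 1.** Take $w=|\tilde h|^2$, where $\tilde h$ is the response of any controller. Then $\operatorname{gm}(w)\ge1$, so one DeoPC matches this controller within $1+\epsilon$ for all $M$ simultaneously. For $m=1$, restricting designs to DeoPC therefore changes none of the prices.

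### C. Sample Selection

For an interval $\mathcal C\subseteq[0,\pi]$, let $E_{\mathcal C}=\operatorname{av}_{\mathcal C}\Phi_M$. A *reading* of $\mathcal C$ draws three independent states $s_1,s_2,s_3\sim\mathcal N(0,\operatorname{av}_{\mathcal C}\operatorname{Re}\Psi\Psi^*)$, samples them, and returns
$$\hat E_{\mathcal C}=\tfrac13\sum_{i=1}^3\|Ms_i\|^2+R\operatorname{av}_{\mathcal C}|\mathcal D|^2.$$

Diagonalizing the quadratic form shows that $X_{\mathcal C}=\hat E_{\mathcal C}/E_{\mathcal C}$ is a convex combination of the constant $1$ and variables distributed as $\chi_3^2/3$. Since $\mathbb E[1/\chi_3^2]=1$, convexity gives
$$\mathbb EX_{\mathcal C}=1,\qquad\mathbb EX_{\mathcal C}^{-1}\le3. \tag{8}$$

The algorithm first locates the bands on which $\log\Phi_M$ is steep, and then spends more samples there.

> **Algorithm 1: DeoPC With Randomized Calibration** ($m=1$, $q\ge36$)
>
> 1. Split $[0,\pi]$ into $K=\lfloor q/12\rfloor$ equal bands.
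> 2. For each band $\mathcal I$, read its first quarter $\mathcal I_-$ and its last quarter $\mathcal I_+$. Set $\hat\beta_{\mathcal I}=|\log(\hat E_{\mathcal I_+}/\hat E_{\mathcal I_-})|$.
> 3. Let $S=K^{-1}\sum_{\mathcal I}\hat\beta_{\mathcal I}^{1/2}$. Split $\mathcal I$ into $k_{\mathcal I}=1+\lfloor\hat\beta_{\mathcal I}^{1/2}/S\rfloor$ equal cells, with $k_{\mathcal I}=1$ if $S=0$.
> 4. Read every cell. Let $w$ be the even function equal to $1/\hat E_{\mathcal C}$ on each cell $\mathcal C$.
> 5. Return the DeoPC of Lemma 3 for this $w$ and $\epsilon=1$.

There are at most $2K$ cells, so at most $12K\le q$ samples are used.

## IV. Theoretical Properties

Sections IV-A to IV-C treat single-input plants, and Section IV-D treats multi-input plants. In each lower-bound proof, $\Gamma$ denotes $\sup_M\mathbb E\rho$ for an arbitrary design in the relevant class, and we may assume that it is finite.

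### A. No State Samples

For $d\ge1$, let $\phi_j=(2j-1-d)\pi/(2d)$, $j=1,\ldots,d$, and define
$$\gamma_d=2^{d-1}\prod_{j=1}^d(1+\cos\phi_j),\qquad b_d(z)=\prod_{j=1}^d\Big(1-\mathrm iz\tan\frac{\phi_j}2\Big).$$
The polynomial $b_d$ is real and has no zeros in the closed unit disk. It is the denominator of the half-band digital Butterworth filter of order $d$.

**Lemma 4.** Let $\Omega_d=\frac12(|1+z|^{2d}+|1-z|^{2d})$.

1. On the circle, $\Omega_d=\gamma_d|b_d|^2$.
2. The quotient $\gamma_d/e^{4Gd/\pi}$ lies in $[\frac12,1]$ and tends to $\frac12$.
3. Every real $a$ of the form (3) satisfies $|a(z)|^2+|a(-z)|^2\le2\Omega_d(z)$ on the circle.

*Proof.* We have $X^d+Y^d=\prod_j(X+e^{2\mathrm i\phi_j}Y)$ and $|1\pm z|^2=\pm(1\pm z)^2/z$. Factoring each difference of squares gives
$$
\begin{aligned}
2\Omega_d&=\prod_j\big|(1+z)^2-e^{2\mathrm i\phi_j}(1-z)^2\big|\\
&=\prod_j4\cos^2\frac{\phi_j}2\,\Big|1-\mathrm iz\tan\frac{\phi_j}2\Big|\,\Big|1+\mathrm iz\tan\frac{\phi_j}2\Big|.
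\end{aligned}
$$
The $\phi_j$ are symmetric about zero, which proves the first claim. In particular, $\gamma_d=\operatorname{gm}(\Omega_d)$.

Integrating the Fourier series of $\log|1+z|^2$ over $[0,\pi/2]$ gives
$$\operatorname{gm}\big(\max\{|1+z|^2,|1-z|^2\}\big)=e^{4G/\pi}. \tag{9}$$
The quotient $\Omega_d/\max_\pm|1\pm z|^{2d}$ lies in $[\frac12,1]$ and tends to $\frac12$ almost everywhere. This proves the second claim.

For the third claim, split $a$ into real linear and quadratic factors. The linear factors lie in the segment with endpoints $1\pm z$. The quadratic factors lie in the stability triangle, whose vertices are $(1\pm z)^2$ and $1-z^2$. The left side is convex in each factor, so it suffices to consider $a=(1+z)^k(1-z)^{d-k}$. The claim then reads $X^kY^{d-k}+X^{d-k}Y^k\le X^d+Y^d$, which holds for all $X,Y\ge0$. ∎

**Theorem 1.** Let Assumption 1 hold and $m=1$.

1. If $R=0$, then $\Gamma_0=\gamma_{n-1}$. The unique optimal response is $1/b_{n-1}$. It is produced by placing the closed-loop poles at $0$ and $\mathrm i\tan\frac{(2j-n)\pi}{4(n-1)}$, $j=1,\ldots,n-1$.
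2. If $R>0$, then $\gamma_{n-1}\le\Gamma_0\le\gamma_n$.

*Proof.* The degree of $\Phi_M$ is at most $d$, where $d=n-1$ for $R=0$ and $d=n$ otherwise. Take $h=1/b_d$ and factor $\Phi_M$ as in (3). Since $\Omega_d(-z)=\Omega_d(z)$, Lemma 4 gives
$$\rho=\gamma_d\Big\langle\frac{|a|^2}{\Omega_d}\Big\rangle=\gamma_d\Big\langle\frac{|a(z)|^2+|a(-z)|^2}{2\Omega_d}\Big\rangle\le\gamma_d.$$

Conversely, a design without samples uses the same $h$ for every $M$. Apply Lemma 2 and Fatou's lemma with $p=(1\pm z)^{n-1}$, and average the two bounds. This gives
$$\Gamma\ge\langle\Omega_{n-1}|h|^2\rangle=\gamma_{n-1}\|b_{n-1}h\|_2^2\ge\gamma_{n-1}.$$
Equality requires $b_{n-1}h=1$. ∎

Thus a single-input plant can be regulated within a finite factor of the physical optimum without any state measurement. The factor is bounded independently of the poles of the plant and the conditioning of $M$.

### B. Deterministic State Samples

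**Theorem 2.** Let Assumption 1 hold, $m=1$, $R\ge0$, and $q\le n-1$. Then
$$\Gamma_q^{\rm f}\ge\tfrac12e^{2G(n-1)/\pi},\qquad\Gamma_q^{\rm d}\ge\tfrac12\exp\frac{j^2}{16n},\quad\text{where } j=\Big\lfloor\frac{n-q-1}2\Big\rfloor.$$

*Proof.* Run a deterministic design on some $M$. Let $h$ be its response and $\mathcal V$ the orthogonal complement of the selected states. For $p\in\mathcal V\setminus\{0\}$, the matrix $M+t\mathbf e_1p^{\mathsf T}$ gives the same samples and hence the same $h$. By Lemma 2,
$$\Gamma\ge\langle f_p|h|^2\rangle. \tag{10}$$

*Part I: Fixed designs.* Here one $p\in\mathcal V\setminus\{0\}$ serves for every $M$. Average (10) with the ratio at $M$ and apply (5):
$$2\Gamma\ge\operatorname{gm}\big(\Phi_M/\operatorname{gm}(\Phi_M)+f_p\big).$$
Let $f_\pm=|1\pm z|^{2(n-1)}$. Let $M$ run through the families of Lemma 2 for the polynomials $(1\pm z)^{n-1}$. Fatou's lemma, with the integrable minorant $\log f_p$, gives $2\Gamma\ge\operatorname{gm}(f_\pm+f_p)$.

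Multiply these two inequalities. We have $(f_++f_p)(f_-+f_p)\ge f_p\max\{f_+,f_-\}$ and $\operatorname{gm}(f_p)=1$. Hence (9) yields $4\Gamma^2\ge e^{4G(n-1)/\pi}$.

*Part II: Adaptive designs.* Assume $j\ge1$ and take $M=I$. For nonzero $p,p'\in\mathcal V$, let $\delta=\langle|\log f_p-\log f_{p'}|\rangle$. Both logarithms have mean zero, so (5) and (10) give
$$2\Gamma\ge\operatorname{gm}(\max\{f_p,f_{p'}\})=e^{\delta/2}.$$

Let $\mathcal F_p$ be the function (4) for $f_p$, with $d=n-1$. Its $l$th Taylor coefficient, $l\ge1$, is $2\sum_i\alpha_i^l=-2l\langle z^{-l}\log f_p\rangle$. Therefore
$$|\mathcal F_p(rz)-\mathcal F_{p'}(rz)|\le\frac{2\delta}{(1-r)^2},\qquad|z|=1,\quad 0<r<1.$$

Set $1-r=j/(2n)$ and fix $p'$. By the mean value property, $\operatorname{Re}\mathcal F_{p'}(rz_0)\le n$ for some $|z_0|=1$. Since $\dim\mathcal V>2j$, some nonzero $p\in\mathcal V$ vanishes to order at least $j$ at $z_0$. At least $j$ of its $\alpha_i$ equal $\bar z_0$, so $\operatorname{Re}\mathcal F_p(rz_0)\ge j/(1-r)=2n$. Hence $\delta\ge j^2/(8n)$. ∎

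For fixed designs, $n-1$ samples thus reduce the price at best to about its square root, whereas the $n$th sample reduces it to $1$.

### C. Randomized State Samples

We need two lemmas, proved in Appendices A and B. The first controls the partition made by Algorithm 1. The second limits what adaptive measurements reveal about a covariance.

**Lemma 5.** In Algorithm 1, let $\bar\Phi$ be the even function equal to $E_{\mathcal C}$ on each cell. Let $\bar\eta=K^{-1}\sum|\log X_{\mathcal I_\pm}|$, summed over the $2K$ readings of Step 2. Then
$$\operatorname{gm}(\bar\Phi)\le\operatorname{gm}(\Phi_M)\exp(25\pi n/K+3\bar\eta).$$

**Lemma 6.** Fix $\Sigma\succ0$ and $p_1,\ldots,p_K\in\mathbb R^n$. Let $\sigma$ be uniform on $\{0,1\}^K$ and, given $\sigma$, let
$$c\sim\mathcal N(0,\Sigma_\sigma),\qquad\Sigma_\sigma=\Sigma+\sum_j\sigma_jp_jp_j^{\mathsf T}.$$
Any estimate of $\sigma$ from $q\le n$ adaptive randomized measurements $c^{\mathsf T}s_i$ has at least $K/2-3q$ wrong entries in expectation.

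**Theorem 3.** Let Assumption 1 hold, $m=1$, $R\ge0$, and $1\le q\le n-1$. Then
$$\tfrac1{16}\,e^{c_1n/q}\le\Gamma_q^{\rm r}\le e^{c_2n/q},$$
where one may take $c_1=10^{-5}$ and $c_2=1300$. The upper bound is achieved by a DeoPC that satisfies (1).

*Proof.* The proof has three parts.

*Part I: Upper bound.* If $q<36$, use Lemma 3 with $w=|b_n|^{-2}$ and $\epsilon=1$. The proof of Theorem 1 gives $\rho\le2\gamma_n\le e^{2n}$, which suffices.

If $q\ge36$, use Algorithm 1, for which $K\ge\max\{3,q/16\}$. Let $\mu_{\mathcal C}=|\mathcal C|/\pi$. By (7),
$$\rho\le2\,\frac{\operatorname{gm}(\bar\Phi)}{\operatorname{gm}(\Phi_M)}\Big(\sum_{\mathcal C}\mu_{\mathcal C}X_{\mathcal C}^{-1}\Big)\prod_{\mathcal C}X_{\mathcal C}^{\mu_{\mathcal C}}.$$

Given Step 2, the readings of the cells are independent. By (8) and Jensen's inequality, $\mathbb EX^\mu\le1$ and $\mathbb EX^{\mu-1}\le3$ for $\mu\in[0,1]$. The product of the last two factors therefore has conditional expectation at most $3$.

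The readings of Step 2 are also independent, and $\mathbb Ee^{|\log X|}\le4$. Since $K\ge3$, this gives $\mathbb Ee^{3\bar\eta}\le(4^{3/K})^{2K}=4^6$. By Lemma 5,
$$\mathbb E\rho\le6\cdot4^6e^{400\pi n/q}\le e^{1300n/q}.$$

*Part II: A hard distribution of coordinates.* Set
$$K=12q,\qquad\delta=\frac1{6K},\qquad L=\Big\lfloor\frac{n-1}4\Big\rfloor,\qquad a=\frac{n\delta}4=\frac n{288q}.$$
If $a\le5$, the lower bound follows from $\Gamma\ge1$, so assume $a>5$.

Let $\mathsf U_L$ be the Chebyshev polynomial of the second kind. With $\tau_j=\cos\theta-5j\delta$, define
$$p_j(z)=\delta z^{2L}\,\mathsf U_L\Big(1+\frac{\delta^2-\tau_j^2}4\Big),\qquad j=1,\ldots,K.$$
These are real polynomials of degree at most $4L\le n-1$, with two properties.

- If $|\tau_j|\ge2\delta$, the argument $y$ of $\mathsf U_L$ lies in $[0,1)$, and $1-y^2\ge3\tau_j^2/16$. Since $\mathsf U_L(y)^2\le1/(1-y^2)$, we get $|p_j|^2\le16\delta^2/(3\tau_j^2)$. At any $\theta$, these bounds sum over such $j$ to at most $\frac{32}3\sum_{l\ge0}(2+5l)^{-2}<4$.
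- If $|\tau_j|\le\delta/2$, then $y\ge1+3\delta^2/16\ge\cosh(\delta/2)$. The identity $\mathsf U_L(\cosh s)=\sinh((L+1)s)/\sinh s$ gives $|p_j|\ge\sinh(a/2)$. Hence $1+|p_j|^2\ge e^a/4$.

Let $\mathcal P_j=\{|\tau_j|\le\delta/2\}$ and $\mathcal P_j'=\{|\tau_j+5\delta/2|\le\delta/2\}$. These $2K$ subsets of the circle are disjoint, and each has normalized measure at least $\delta/\pi$. Define
$$V_\sigma=1+\sum_j\sigma_j|p_j|^2,\qquad\Lambda_jf=\operatorname{av}_{\mathcal P_j}f-\operatorname{av}_{\mathcal P_j'}f.$$
We have $1\le V_\sigma\le5$ on $\mathcal P_j'$, and also on $\mathcal P_j$ if $\sigma_j=0$. Therefore
$$\Lambda_j\log V_\sigma\le\log5\ \text{ if }\sigma_j=0,\qquad\Lambda_j\log V_\sigma\ge a-\log20\ \text{ if }\sigma_j=1. \tag{11}$$

Draw $(\sigma,c)$ as in Lemma 6 with $\Sigma=I/n$, so that $\mathbb E[|c(z)|^2\mid\sigma]=V_\sigma$. With $t^2=1+R\max_{|z|=1}|\mathcal D|^2$, set
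$$M=t\operatorname{col}\big(c^{\mathsf T},\,n^{-1/2}\mathbf e_2^{\mathsf T},\ldots,n^{-1/2}\mathbf e_n^{\mathsf T}\big).$$
This matrix is almost surely nonsingular, and a sample at $s$ reveals only $c^{\mathsf T}s$. Moreover, $|c|^2\le t^{-2}\Phi_M\le|c|^2+2$.

Let $Z=\log(\Phi_M/(t^2V_\sigma))$, with positive and negative parts $Z_\pm$. At each $z$ we have $\mathbb Ee^Z\le3$, so $\mathbb EZ_+\le\log4$. Given $\sigma$, the real or imaginary part of $c(z)$ has variance at least $V_\sigma/2$. Bounding the standard normal density by $1/\sqrt{2\pi}$ gives $\mathbb EZ_-\le\log2+4/\sqrt{2\pi}$. Thus $\mathbb E\langle|Z|\rangle\le4$.

*Part III: Estimating $\sigma$ from the controller.* Let $h$ be the response returned by the design, and set $v=\log(\Phi_M|h|^2/\operatorname{gm}(\Phi_M))$. Then $\langle v\rangle\ge0$ and $\langle e^v\rangle=\rho$, so
$$\langle|v|\rangle\le2\langle v_+\rangle\le2\log(1+\rho).$$
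The function $\log V_\sigma+\log|h|^2$ differs from $v-Z$ by a constant. Consequently,
$$\mathbb E\sum_j\big|\Lambda_j\log V_\sigma+\Lambda_j\log|h|^2\big|\le\frac\pi\delta\big(2\log(1+\Gamma)+4\big).$$

Estimate $\sigma_j$ by comparing $-\Lambda_j\log|h|^2$ with the midpoint of the two bounds in (11). Each wrong entry contributes at least $(a-5)/2$ to the sum. By Lemma 6, the expected number of wrong entries is at least $K/4$. Hence
$$\log(1+\Gamma)\ge\frac{a-5}{96\pi}-2.$$
Since $1+\Gamma\le2\Gamma$ and $a=n/(288q)$, the lower bound follows. ∎

**Remark 2.** For randomized designs, the price is subexponential in $n$ exactly when $q\to\infty$. It is polynomially bounded exactly when $q=\Omega(n/\log n)$, and bounded exactly when $q=\Omega(n)$. At $q=\lfloor n/2\rfloor$, the randomized price is at most an absolute constant, while every deterministic design has an exponential price.

### D. Multi-Input Plants

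With several inputs, the finite guarantee of Theorem 1 can fail even when only one sample is missing.

**Theorem 4.** Let Assumption 1 hold, $m\ge2$, and $R\succeq0$.

1. If $\operatorname{rank}[B\ AB]\ge m+2$, then $\Gamma_q^{\rm f}=\infty$ for all $q\le n-1$.
2. If $\operatorname{rank}[B\ AB]=2m$, then $\Gamma_q^{\rm r}=\infty$ for all $q\le n-m-1$.

*Proof.* The two rank conditions mean $\nu_2\ge2$ and $\nu_m\ge2$, respectively. Identify a matrix $W$ with $n$ columns with the polynomial matrix $W(z)=W\Psi(z)$.

*Part I: The informed cost.* Suppose that $W(z)$ has full row rank for every complex $z$. By the Smith form [19], it has a real polynomial right inverse $W^+$. The polynomial response $H=(I-W^+(W-W(0)))H_0$ satisfies $WH=W(0)H_0$.

Hence, if $M_t=\operatorname{col}(tW,M')$ is nonsingular and $M'$ is fixed, (2) gives
$$\limsup_{t\to\infty}\frac{J^*(M_t)}{t^2}\le\|W(0)H_0\|_F^2,\qquad J(M_t,H)\ge t^2\|WH\|_2^2\ \text{ for all }H. \tag{12}$$

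*Part II: Fixed designs.* Let $p\ne0$ be a row that annihilates the selected states, and let $p_*$ be the lowest nonzero coefficient of $p(z)$. Set $\iota=1$ if $p(0)\ne0$, and $\iota=0$ otherwise. For a constant row $r=(r_1,r_2,0,\ldots,0)$, define
$$W_\pm(z)=z^\iota r\pm p(z).$$
These rows correspond to rows in $\mathbb R^n$ because $\nu_2\ge2$.

A zero of $W_\pm$ would put $(r_1,r_2)$ on the rational curve $\mp z^{-\iota}(p_1(z),p_2(z))$. Thus neither row has a zero for almost every real $(r_1,r_2)$.

Choose $M'$ of rank $n-1$ whose kernel is annihilated by neither row. The nonsingular matrices $\operatorname{col}(tW_\pm,M')$ give identical samples, and hence the same response $H$. By the parallelogram law,
$$\|W_+H\|_2^2+\|W_-H\|_2^2=2\|rH\|_2^2+2\|pH\|_2^2\ge2\|rH_0\|^2+2\|p_*H_0\|^2.$$

If $\iota=1$, then (12) yields $\Gamma\ge\|rH_0\|^2/\|p_*H_0\|^2$, and we let $r\to\infty$. If $\iota=0$, it yields $\Gamma\ge\|p_*H_0\|^2/\|rH_0\|^2$, and we let $r\to0$.

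*Part III: Randomized designs.* Let $\mathcal R$ be the space of real polynomial rows whose $i$th entry has degree at most $\nu_i-2$, with the Euclidean coefficient norm. Its dimension is $n-m\ge m$. Let $Y$ have $m-1$ independent standard Gaussian rows in $\mathcal R$, and set
$$W(z)=\epsilon[I_{m-1}\ 0]+zY(z).$$

Almost surely, $W(z)$ and $Y(z)$ have full row rank for every complex $z$. Indeed, the rank-deficient $(m-1)\times m$ matrices have complex codimension two. The coefficient arrays for which the rank drops at some $z$ therefore lie in a proper algebraic set. The limit of $Y(z)\operatorname{diag}(z^{2-\nu_i})$ at infinity also has full row rank almost surely.

Suppose that $p\in\mathcal R$ and $\det\operatorname{col}(Y,p)\equiv0$. Then $p=\ell Y$ for a rational row $\ell$ with no poles, even at infinity, so $\ell$ is constant. By linearity, there is $\varsigma(Y)>0$ with
$$\|\det\operatorname{col}(Y,p)\|_2\ge\varsigma(Y)\operatorname{dist}(p,\operatorname{rowspan}Y)\qquad\text{for all }p\in\mathcal R. \tag{13}$$

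Choose $M'$ so that $M_t$ is nonsingular at $Y=0$. It is then nonsingular almost surely. By (12), we can choose $t=t(\epsilon)$ so that $J^*(M_t)/t^2\to0$ in probability as $\epsilon\to0$. If $\Gamma<\infty$, it follows that $\|WH\|_2\to0$ in probability.

Each sample reveals the coefficient matrix of $Y$ in one direction. We may assume that the design measures exactly $n-m-1$ orthonormal directions. Let $p$ be a unit row that completes them to an orthonormal basis. By successive conditioning, the coordinates of $Y$ in this basis are independent standard normal variables. In particular, the unmeasured column $g$ is independent of $(H,p)$.

Replacing $g$ by $-g$ preserves the joint law and the pair $(H,p)$, and it changes $W$ by $-2zg\,p(z)$. Hence $\|g\|\,\|pH\|_2\to0$, and so $\|pH\|_2\to0$, in probability. Jensen's and Hadamard's inequalities now give
$$|\det H_0|\operatorname{gm}\big(|\det\operatorname{col}(W,p)|\big)\le\|\operatorname{col}(W,p)H\|_2^m\to0.$$

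By Jensen's formula, the coefficients of a polynomial $f$ of degree at most $n$ are bounded by $2^n\operatorname{gm}(|f|)$. Also, $\det\operatorname{col}(W,p)-z^{m-1}\det\operatorname{col}(Y,p)\to0$ in probability. The left side of (13) therefore tends to zero in probability. But the two factors on its right side are almost surely positive, and their laws do not depend on $\epsilon$. This is a contradiction. ∎

## V. Implementation and Examples

### A. Tuning Without State Samples

For $m=1$ and $R=0$, Lemma 3 with $w=|b_{n-1}|^{-2}$ gives DeoPC weights within $1+\epsilon$ of the minimax ratio. The table lists the first cases. For comparison, deadbeat control has $h=1$. By Lemmas 2 and 4, its worst-case ratio is $\langle\Omega_{n-1}\rangle=\binom{2n-2}{n-1}$.

| $n$ | $\Gamma_0$ | Minimax poles | Deadbeat ratio |
|---|---|---|---|
| 2 | $2$ | $0,\ 0$ | 2 |
| 3 | $3+2\sqrt2$ | $0,\ \pm0.414\mathrm i$ | 6 |
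| 4 | $18$ | $0,\ 0,\ \pm0.577\mathrm i$ | 20 |
| 5 | $56.6\ldots$ | $0,\ \pm0.199\mathrm i,\ \pm0.668\mathrm i$ | 70 |

### B. The Batch Reactor

The reactor simulated in [1] has $n=4$ and $m=2$. The matrices printed there give $|\det[B\ AB]|\approx3.7\times10^{-3}$, so Theorem 4 applies. The four samples used in [1] give the price $1$, whereas no choice of three fixed samples gives a finite price.

### C. Scope of the Bounds

The lower bounds use ill-conditioned coordinates, in which a few physical variables dominate the cost. Prior knowledge can exclude them. For example, if $R=0$ and the condition number of $M$ is at most $\kappa$, the controller optimized for $M=I$ has ratio at most $\kappa^2$.

The constants in Theorem 3 are not optimized. The theorem identifies the scaling in $n/q$ and does not establish a practical advantage of Algorithm 1 at small orders.

## VI. Conclusions

We quantified the loss caused by incomplete calibration, for noise-free data and the small-signal cost of an input pulse. For single-input plants, Butterworth pole placement is minimax without samples and without an input penalty. Fixed samples leave an exponential price until all $n$ are available, whereas randomized samples give an exponent of order $n/q$. For multi-input plants with $\operatorname{rank}[B\ AB]\ge m+2$, a fixed design needs all $n$ samples for any finite guarantee.

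Noisy samples and active constraints are not treated here. Also open are deterministic adaptive single-input designs with $q=n-o(n)$, and adaptive multi-input designs with $n-m\le q<n$.

## Appendix

### A. Proof of Lemma 5

Write $\Phi=\Phi_M$, $\Delta=\pi/K$, and $r=e^{-\Delta}$. A bar over a band quantity denotes its mean over the $K$ bands.

We first construct a smooth majorant of $\log\Phi$. Using (3) with $d=n$, define
$$U(\theta)=\log\operatorname{gm}(\Phi)+n\Delta+\sum_i\log|1-r\alpha_ie^{\mathrm i\theta}|^2.$$
For $|\zeta|\le1$, we have $|1-r\zeta|^2-r|1-\zeta|^2=(1-r)(1-r|\zeta|^2)\ge0$. Hence $U\ge\log\Phi$. Moreover, $\langle U-\log\Phi\rangle=n\Delta$.

Let $f(\theta)=\mathcal F(re^{\mathrm i\theta})$. Termwise differentiation gives
$$U'=\operatorname{Im}f,\qquad|f'|\le\frac{2r}{1-r^2}\operatorname{Re}f\le\frac{\operatorname{Re}f}\Delta.$$
Thus $|f|$ varies by at most a factor $e$ on a band. The functions $U$, $|f|$, and $\operatorname{Re}f$ are even, and $\langle\operatorname{Re}f\rangle=n$. Since $\operatorname{Re}\mathcal F>0$, Kolmogorov's argument [20] gives
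$$\langle|f|^{1/2}\rangle\le\sqrt2\,\langle\operatorname{Re}(f^{1/2})\rangle=\sqrt{2n}.$$

For each band, define
$$\omega_{\mathcal I}=\Delta\max_{\mathcal I}|U'|,\qquad\kappa_{\mathcal I}=\Delta\int_{\mathcal I}|U''|\,d\theta,\qquad\varepsilon_{\mathcal I}=\operatorname{av}_{\mathcal I}(U-\log\Phi).$$
The preceding estimates imply
$$\big(\overline{\omega^{1/2}}\big)^2\le2en\Delta,\qquad\bar\kappa\le n\Delta,\qquad\bar\varepsilon=n\Delta. \tag{14}$$

We next relate $\omega_{\mathcal I}$ to $\beta_{\mathcal I}=|\log(E_{\mathcal I_+}/E_{\mathcal I_-})|$. By Jensen's inequality and $U\ge\log\Phi$,
$$\min_{\mathcal I_\pm}U-4\varepsilon_{\mathcal I}\le\log E_{\mathcal I_\pm}\le\max_{\mathcal I_\pm}U.$$
If $\omega_{\mathcal I}>\kappa_{\mathcal I}$, then $U'$ has constant sign on $\mathcal I$, and $\Delta|U'|\ge\omega_{\mathcal I}-\kappa_{\mathcal I}$. The two quarters are $\Delta/2$ apart. In every case, therefore,
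$$\tfrac12(\omega_{\mathcal I}-\kappa_{\mathcal I})-4\varepsilon_{\mathcal I}\le\beta_{\mathcal I}\le\omega_{\mathcal I}+4\varepsilon_{\mathcal I}. \tag{15}$$

The mean of $|\hat\beta_{\mathcal I}-\beta_{\mathcal I}|$ is at most $\bar\eta$. The upper bound in (15), together with (14), gives
$$S^2\le2\big(\overline{\omega^{1/2}}\big)^2+2(4\bar\varepsilon+\bar\eta)\le(4e+8)n\Delta+2\bar\eta.$$

Finally, each cell $\mathcal C\subseteq\mathcal I$ satisfies
$$\log E_{\mathcal C}\le\max_{\mathcal C}U\le\operatorname{av}_{\mathcal C}U+\frac{\omega_{\mathcal I}}{2k_{\mathcal I}}.$$
Step 3 ensures that $\hat\beta_{\mathcal I}/k_{\mathcal I}\le S\hat\beta_{\mathcal I}^{1/2}$. Using the lower bound in (15), we obtain
$$
\begin{aligned}
\log\frac{\operatorname{gm}(\bar\Phi)}{\operatorname{gm}(\Phi)}&\le n\Delta+\overline{\omega/(2k)}\\
&\le n\Delta+S^2+\bar\eta+\tfrac12\bar\kappa+4\bar\varepsilon\le25n\Delta+3\bar\eta.\qquad∎
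\end{aligned}
$$

### B. Proof of Lemma 6

Condition on the random numbers of the design. We may assume that the directions $s_i$ are linearly independent, since a dependent measurement can be replaced by a new one.

Let $\mathbf y\in\mathbb R^q$ be the measurements and $\mathbf S=\mathbf S(\mathbf y)$ the matrix of directions. By successive Gaussian conditioning, the density $\pi_\sigma(\mathbf y)$ equals the centered normal density with covariance $\mathbf C=\mathbf S^{\mathsf T}\Sigma_\sigma\mathbf S$, evaluated at $\mathbf y$.

Set $g=\mathbf C^{-1/2}\mathbf y$. Then $\|g\|^2$ is the sum of the $q$ squared standardized innovations, so $\mathbb E_\sigma\|g\|^2=q$.

For $\sigma_j=1$, let $b_j=\mathbf C^{-1/2}\mathbf S^{\mathsf T}p_j$. These vectors satisfy $\sum_{j:\sigma_j=1}b_jb_j^{\mathsf T}\prec I_q$, and
$$\frac{\pi_{\sigma-\mathbf e_j}}{\pi_\sigma}=(1-\|b_j\|^2)^{-1/2}\exp\Big(-\frac{(b_j^{\mathsf T}g)^2}{2(1-\|b_j\|^2)}\Big).$$
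If $\|b_j\|^2\le\frac12$, this ratio is at least $1-(b_j^{\mathsf T}g)^2$. In all cases, therefore,
$$\Big(1-\frac{\pi_{\sigma-\mathbf e_j}}{\pi_\sigma}\Big)_+\le(b_j^{\mathsf T}g)^2+2\|b_j\|^2.$$

Summing and taking expectations bounds the total variation distances:
$$\sum_{j:\sigma_j=1}\operatorname{TV}(\pi_\sigma,\pi_{\sigma-\mathbf e_j})\le\mathbb E_\sigma\|g\|^2+2q=3q.$$

On each of the $K2^{K-1}$ edges of the cube $\{0,1\}^K$, the two error probabilities for the differing entry sum to at least $1-\operatorname{TV}$. The expected number of wrong entries is thus at least $2^{-K}(K2^{K-1}-3q2^K)=K/2-3q$. ∎
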